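\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\score}{\nabla \log}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\F}[2]{\operatorname{F}(#1\,\|\,#2)}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Score-based deterministic sampling at the sharp rate]{Score-based deterministic sampling at the sharp rate with finitely many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

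\begin{abstract}
Score-Based Transport Modeling samples a density $\pi$ on $\mathbb{R}^d$ by moving $n$ particles with a neural network that is simultaneously trained on those particles. Ilin, Sushko and Hu showed that it dissipates relative entropy at no less than a quarter of the rate of the exact gradient flow. They assumed that, along the trajectory, the neural tangent kernel is nondegenerate and the training loss is close to the true loss. We remove both assumptions and the factor $1/4$, for smooth targets and two-layer networks trained by gradient descent on the computable score matching loss. Under a log-Sobolev inequality with constant $\alpha$, for every $\varepsilon>0$ and large $n$, the transported density satisfies
\[
\mathrm{KL}(f_t\|\pi)^{1/2}\le e^{-t/(2\alpha)}\,\mathrm{KL}(f_0\|\pi)^{1/2}+n^{-1/2+\varepsilon}
\]
with probability at least $1-1/n$, up to a time that is a power of $n$. The rate in $t$ is sharp, and the exponent of $n$ is optimal up to $\varepsilon$. The result also holds in discrete time. The proof identifies the relative entropy seen by the particles with the regret of the network as an online learner.
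\end{abstract}

\maketitle

\section{Introduction}
A density $\pi$ known only through its score $\score\pi$ can be sampled by following the Wasserstein gradient flow (GF) of the relative entropy $\KL{\rho}{\pi}=\E_\rho\log\frac{\rho}{\pi}$ from an initial density $f_0$:
\begin{equation}\label{eq: GF}\tag{GF}
\partial_t\rho_t=\nabla\cdot\Big(\rho_t\,\score\frac{\rho_t}{\pi}\Big),\qquad \rho_0=f_0 .
\end{equation}
Write $\F{\rho}{\pi}=\E_\rho|\score\frac{\rho}{\pi}|^2$ for the relative Fisher information. If $\pi$ satisfies the log-Sobolev inequality $\KL{\cdot}{\pi}\le\alpha\F{\cdot}{\pi}$, then $\KL{\rho_t}{\pi}\le e^{-t/\alpha}\KL{f_0}{\pi}$. Score-Based Transport Modeling (SBTM) \cite{BV} simulates \eqref{eq: GF} without noise. It moves $n$ particles with velocity $\score\pi-s_t$, where $s_t$ is a neural network fitted to the particles by score matching.

Ilin, Sushko and Hu \cite[Theorem 3.7]{ISH} proved that the density $f_t$ transported by this velocity satisfies $-\ddt\KL{f_t}{\pi}\ge\frac14\F{f_t}{\pi}$, and hence $\KL{f_t}{\pi}\le e^{-t/(4\alpha)}\KL{f_0}{\pi}$, on a time interval $[0,T]$. Their theorem is conditional. The neural tangent kernel must stay bounded below, and the learning rate must exceed a quantity that involves the unknown score $\score f_t$. The initial loss, and the gap between the training loss and the true loss, must both be at most $\frac14\inf_{t\le T}\F{f_t}{\pi}$. The last condition does not follow from the law of large numbers, because the network has itself moved the data on which it is trained. This leaves a basic question open: \textbf{Does SBTM converge when it has finitely many particles and a network trained only on them, and at what rate?}

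{\bf Contributions.} We prove that it does, with no hypothesis on the trajectory. The target is any smooth density on $\R^d$ with Gaussian tails whose score has bounded derivatives. The network has two layers, and we may train both of them or only the outer one. Our main result, Theorem \ref{thm: main}, shows that SBTM reproduces the square root of the relative entropy of \eqref{eq: GF} uniformly in time, and its dissipation rate in $L^1$ in time, up to an error $n^{-1/2+\eps}$. The decay $e^{-t/(4\alpha)}$ thus improves to the sharp $e^{-t/\alpha}$, until the relative entropy reaches $n^{-1+2\eps}$. Theorem \ref{thm: discrete} gives the same conclusion in discrete time. Theorem \ref{thm: lower} shows that no transport learned from $n$ samples of $f_0$ can guarantee a relative entropy of smaller order than $1/n$. The generalization estimate behind these results, Theorem \ref{thm: generalization}, depends on neither the architecture nor the optimizer.

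{\bf Related work.} Particle methods with an estimated score were developed with kernels in \cite{MRO} and with neural networks in \cite{BV}, where the relative entropy to the exact solution is bounded by the population loss. The convergence theorems for neural particle samplers in \cite{DWLZ,CZYZ} assume a small error in the learned velocity. Recent analyses of related neural transport methods bound the error in terms of the losses achieved in training \cite{KSKL}, or assume approximation and optimization guarantees \cite{LL}. To our knowledge, \cite{ISH} is the closest earlier result that includes the training dynamics.

More is known about finitely many particles for Stein variational gradient descent (SVGD), where nothing is trained. Banerjee, Balasubramanian and Ghosal \cite{BBG} obtain the rate $n^{-1/2}$ for time averages in kernel Stein discrepancy. For regularized SVGD, He et al.\ \cite{HBBG} control the Fisher information of the time-averaged one-particle law under a source condition along the trajectory; their continuous-time bound is of order $n^{-2/3}$ at best. Long-time propagation of chaos holds with logarithmic or slower rates for general targets, and with parametric rates for special finite-rank kernels \cite{BBK}. See also \cite{TdH} for last-iterate consistency with a kernel adapted to the target. Our bound is in relative entropy, holds at each time, and is nearly parametric.

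We borrow several tools. The passage from likelihood to Hellinger distance is the classical one of Wong and Shen \cite{WS}, which Marzouk et al.\ \cite{MRWZ} applied to neural ODEs. The regret estimate against a moving comparator follows Zinkevich \cite{Zin}. We also use the entropy count for analytic functions \cite{KT}, the ridgelet representation \cite{Mur}, and quadrature at random nodes \cite{CDL,Bach}. The hidden layer is in the lazy regime of \cite{COB}. The versions we need are proved below.

{\bf Organization.} Section \ref{sec: algorithm} specifies the algorithm and the assumptions. Section \ref{sec: convergence} proves the main theorem and then treats discrete time and the lower bound. Section \ref{sec: conclusion} discusses what remains open.

\section{The sampling algorithm}\label{sec: algorithm}
Call a probability density $p$ on $\R^d$ \emph{regular} if it is smooth and positive, $\nabla^k\log p$ is bounded for each $k\ge2$, and $\int e^{c|x|^2}p\d x<\infty$ for some $c>0$. Examples are nondegenerate Gaussians, finite Gaussian mixtures with a common covariance, and logistic regression posteriors with a Gaussian prior. We assume throughout:
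\begin{enumerate}
\item[(A1)] The densities $\pi$ and $f_0$ are regular.
\item[(A2)] The activation $\sigma:\R\to\R$ is nonconstant and extends to a bounded holomorphic function on a strip around $\R$.
\end{enumerate}
The functions $\tanh$, $\sin$, $\operatorname{erf}$ and the logistic sigmoid all satisfy (A2).

\subsection{Score-Based Transport Modeling with a two-layer network}
As in \cite{DWLZ,CZYZ}, the network represents the difference between the two scores:
\[
s^\Theta=\score\pi+g^\Theta,\qquad g^\Theta(x)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma(w_k\cdot x+b_k).
\]
Here $\Theta=(a,W)$, with outer weights $a=(a_k)_k\in(\R^d)^m$ and hidden weights $W=(w_k,b_k)_k\in(\R^{d+1})^m$. The norms $|a|$ and $|W|$ are Euclidean. Write $\E^n_t\varphi=\frac1n\sum_i\varphi(X^i_t)$ for averages over the particles. The network is trained on Hyv\"arinen's loss \cite{Hyv},
\[
J_t(s)=\E^n_t\big[|s|^2+2\nabla\cdot s\big],
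\]
which is computable from the particles. The coupled system is
\begin{equation}\label{eq: SBTM}\tag{SBTM}
\dot X^i_t=\score\pi(X^i_t)-s^{\Theta_t}(X^i_t),\qquad
\dot a_t=-\eta\,\nabla_aJ_t(s^{\Theta_t}),\qquad
\dot W_t=-\eta'\,\nabla_WJ_t(s^{\Theta_t}).
\end{equation}
The choice $\eta'=\eta$ trains all weights at the same rate, as in \cite{ISH}. The choice $\eta'=0$ freezes the hidden layer.

Fix $\eps\in(0,\frac12)$ and set
\begin{equation}\label{eq: scales}
\Lambda=n^{\eps/(20d+20)},\qquad T=\Lambda^{1/(9d+15)},\qquad Q=[-T^5,T^5]^{d+1}.
\end{equation}
We run the system up to time $T$. Initially the $X^i_0$ are iid with density $f_0$, the outer weights are zero, and the pairs $(w_k,b_k)$ are iid uniform on $Q$. The learning rates and the width satisfy
\begin{equation}\label{eq: hyper}
1\le\eta\le n^{1-\eps},\qquad 0\le\eta'\le\eta,\qquad m\ge\max\{n^\eps,\ n\eta'\}.
\end{equation}

Let $\Phi_t$ be the flow of the velocity $-g^{\Theta_t}$, so that $X^i_t=\Phi_t(X^i_0)$, and let $f_t=(\Phi_t)_\#f_0$. This density solves $\partial_tf_t+\nabla\cdot(f_t(\score\pi-s^{\Theta_t}))=0$, the equation analyzed in \cite{ISH}. Given the initialization, it is the law of a fresh sample of $f_0$ carried by the learned flow.

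\begin{remark}
The choice $\eta'=0$, $m=\lceil n^\eps\rceil$ is allowed. There are then far fewer parameters than particles, so the neural tangent kernel matrix is singular at all times and the hypothesis of \cite{ISH} fails.
\end{remark}

\section{Convergence analysis}\label{sec: convergence}
\textbf{Why should a network trained on its own output generalize?} We do not compare the network with the score of $f_t$, whose regularity is unknown. We compare its loss with the loss that the score of a deterministic solution of \eqref{eq: GF} incurs on the same particles, and call the accumulated difference the regret. Theorem \ref{thm: identity} expresses the regret through an empirical relative entropy. Theorems \ref{thm: generalization} and \ref{thm: small regret} turn small regret into bounds on $f_t$. Theorem \ref{thm: training} shows that gradient descent has small regret, and Theorem \ref{thm: main} combines the two halves.

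Constants $c,C,C_k$ may depend on $d,\eps,\sigma,\pi,f_0$ and the indicated index, but not on $n,m,\eta,\eta'$. All statements are for $n\ge n_0$, where $n_0$ is such a constant. The dependence on $f_0$ is only through the bounds in (A1) and bounds on $\log f_0(0)$ and $\score f_0(0)$. Since $T$ is a positive power of $n$, it exceeds any given constant, and $e^{-cT}$ is smaller than any given power of $n$. We use the notation
\[
R=T^4,\qquad \Omega=\{|x|\le2\Lambda^2\},\qquad \nu=\frac{\Lambda^{7d+9}}{n},\qquad \varphi_*(x)=T^3\big(|x|-R/2\big)_+ .
\]
By \eqref{eq: hyper}, $\Lambda^{20d+20}/n\le1/\eta$, and in particular $\nu\le1/\eta$. The Hellinger distance is given by $H(f,\rho)^2=\int(\sqrt f-\sqrt\rho)^2$, and $H^2\le\operatorname{KL}$. Finally, set
\[
L(s,\rho)=\E_\rho|s-\score\rho|^2,\qquad L^n_t(s,\rho)=\E^n_t|s-\score\rho|^2,\qquad \A_\rho v=\nabla\cdot v+v\cdot\score\rho .
\]

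\subsection{The reference flow}
We first recall some classical facts \cite{AGS,BGL}. Let $P_t$ be the semigroup of the diffusion $\d Y_t=\score\pi(Y_t)\d t+\sqrt2\d B_t$, which is reversible with respect to $\pi$. Then $\rho_t=\pi P_t(f_0/\pi)$ and
\begin{equation}\label{eq: de Bruijn}
\KL{\rho_t}{\pi}+\int_0^t\F{\rho_\tau}{\pi}\d\tau=\KL{f_0}{\pi}\le C .
\end{equation}
The entropy inequality gives $c\,\E_{\rho_t}|x|^2\le\KL{\rho_t}{\pi}+\log\E_\pi e^{c|x|^2}\le C$. If $v$ and $\nabla v$ are bounded and $\F{\rho_t}{\pi}<\infty$, integration by parts gives
\begin{equation}\label{eq: parts}
\E_{\rho_t}\A_\pi v=-\E_{\rho_t}\Big[v\cdot\score\frac{\rho_t}{\pi}\Big].
\end{equation}

The field $\score(\rho_t/\pi)$ may be unbounded. We therefore compare with a nearby solution, which is used only in the proofs.

\begin{lemma}\label{lem: reference}
There are $r\le C\sqrt{\log n}$ and deterministic probability densities $q_t=e^{u_t}\pi$ solving $\partial_tq_t=\nabla\cdot(q_t\nabla u_t)$ such that, for all $t\ge0$:
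\begin{enumerate}
\item[(a)] $\int_{|x|>r}(1+|x|^2)f_0\le n^{-3}$, and $\log(f_0/q_0)\le1/n$ on $\{|x|\le r\}$;
\item[(b)] $\KL{\rho_t}{q_t}+\int_0^t\F{\rho_\tau}{q_\tau}\d\tau\le2/n$;
\item[(c)] $|\nabla^{k+1}u_t|\le C_kT$ and $|\nabla^k\partial_tu_t|\le C_kT^2(1+|x|)$ for each $k\ge0$;
\item[(d)] $\int_{|x|>R/2}e^{\varphi_*}q_t\le1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r=C\sqrt{\log n}$ so that the first part of (a) holds. Let $\chi$ be the standard cutoff built from $e^{-1/y}$, equal to $1$ on $\{|x|\le1\}$ and to $0$ on $\{|x|\ge2\}$. It satisfies $|\nabla^j\chi|\le C_{j,\theta}\chi^\theta$ for every $\theta\in(0,1)$. Put
\[
h_0=\frac1{Z}\Big(\chi(x/r)\frac{f_0}{\pi}+\frac1n\Big),\qquad h_t=P_th_0,\qquad u_t=\log h_t,
\]
where $Z\in[1,1+1/n]$ normalizes $h_0\pi$. This gives (a).

Since $|\log(f_0/\pi)|\le C(1+|x|^2)$, there is a constant $p$ such that $f_0/\pi\le n^p$ on $\{|x|\le2r\}$ and $n^{-p}\le h_t\le n^p$ everywhere. On $\{|x|>R/2\}$ we have $\varphi_*\le2|x|^2/T$. By the Gaussian moment of $\pi$, the integral in (d) is at most $Cn^pe^{-cR^2}\le1/n$.

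For (c), we claim that for all $k\ge1$, $\theta\in(0,1)$ and $t\ge0$,
\begin{equation}\label{eq: relative}
|\nabla^kh_t|\le C_{k,\theta}\,r^kn^{2p(1-\theta)}\,h_t .
\end{equation}
At $t=0$, the Leibniz rule gives $|\nabla^kh_0|\le Cr^k\chi(x/r)^\theta f_0/\pi\le Cr^kn^{p(1-\theta)}h_0^\theta$, and $h_0\ge n^{-p}$ yields the claim. For $t\le1$, the derivatives of $Y_t$ in its starting point are bounded by deterministic constants, because the noise is additive and the drift has bounded derivatives. Hence $|\nabla^kh_t|\le C_k\sum_{j=1}^kP_t|\nabla^jh_0|$, and the claim follows.

For $t\ge1$, start $Y$ at $x$, and for $|z|\le1$ and $0\le\tau\le1$ set
\begin{align*}
U_\tau(z)&=2^{-1/2}\big[z+\score\pi(Y_\tau+(1-\tau)z)-\score\pi(Y_\tau)\big],\\
\mathcal Z(z)&=\exp\Big(\int_0^1U_\tau(z)\cdot\d B_\tau-\frac12\int_0^1|U_\tau(z)|^2\d\tau\Big).
\end{align*}
By Girsanov's theorem, under the weight $\mathcal Z(z)$ the process $Y_\tau+(1-\tau)z$ is the diffusion started at $x+z$. Thus $h_t(x+z)=\E[h_{t-1}(Y_1)\mathcal Z(z)]$. The process $U$ and its $z$-derivatives are bounded by deterministic constants. So $z\mapsto\mathcal Z(z)$ is smooth in every Lebesgue space of finite exponent, with bounds independent of $x$. H\"older's inequality gives
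\[
|\nabla^kh_t|\le C_{k,\theta}\big(P_1h_{t-1}^{1/\theta}\big)^\theta\le C_{k,\theta}\,n^{p(1-\theta)}h_t^\theta,
\]
which proves \eqref{eq: relative}.

Each derivative of $u_t$ is a polynomial in the ratios $\nabla^jh_t/h_t$. Taking $\theta$ close to $1$, depending on $k$, gives the first bound in (c). The second follows from $\partial_tu_t=\A_\pi\nabla u_t+|\nabla u_t|^2$.

Finally, this equation, It\^o's formula and \eqref{eq: parts} give
\[
\ddt\E_{\rho_t}u_t=\E_{\rho_t}\big[2\A_\pi\nabla u_t+|\nabla u_t|^2\big]=\F{\rho_t}{q_t}-\F{\rho_t}{\pi}.
\]
Integrate and subtract from \eqref{eq: de Bruijn}. The left side of (b) is then seen to equal $\KL{f_0}{q_0}$, which is at most $1/n+\int_{|x|>r}f_0\log_+(2nf_0/\pi)\le2/n$.
\end{proof}

\subsection{Entropy dissipation}
In this subsection the velocity need not come from a network. Let $\mathcal V$ be the set of real vector fields on $\R^d$ that extend holomorphically to the tube $\{|\operatorname{Im}z|<1/\Lambda\}$ and are bounded there by $\Lambda$. By Cauchy's estimate they are $\Lambda^2$-Lipschitz on $\R^d$. A family $(g_t)$, defined on an initial segment of $[0,T]$, is \emph{admissible} if it is piecewise continuous in $t$ and each $g_t$ lies in $\mathcal V$. It may depend on the initial particles in any way.

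Given such a family, let $\Phi_t$ be the flow of $-g_t$, and set $s_t=\score\pi+g_t$, $X_t^i=\Phi_t(X^i_0)$ and $f_t=(\Phi_t)_\#f_0$. Define the empirical relative entropy and the regret by
\[
K_t=\E^n_t\log\frac{f_t}{q_t},\qquad \Reg_t=\int_0^t\big[J_\tau(s_\tau)-J_\tau(\score q_\tau)\big]\d\tau .
\]

\begin{theorem}[Regret controls the empirical entropy]\label{thm: identity}
For every admissible family and every initial configuration of particles,
\begin{equation}\label{eq: identity}
2K_t+\int_0^tL^n_\tau(s_\tau,q_\tau)\d\tau=2K_0+\Reg_t .
\end{equation}
\end{theorem}

\begin{remark}
This is a counterpart, along the particle trajectories, of the population computations in \cite{BV,ISH}. Its proof involves no integration by parts, so the dependence between the particles plays no role.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm: identity}]
Expanding the square gives, for any $C^1$ field $e$,
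\begin{equation}\label{eq: expand}
J_t(\score q_t+e)-J_t(\score q_t)=\E^n_t\big[|e|^2+2\A_{q_t}e\big].
\end{equation}
Along a trajectory we have $\ddt\log f_t(X_t)=\nabla\cdot g_t$ and $\ddt\log q_t(X_t)=\A_{q_t}\nabla u_t-g_t\cdot\score q_t$. Hence $\dot K_t=\E^n_t\A_{q_t}(g_t-\nabla u_t)$. Apply \eqref{eq: expand} with $e=g_t-\nabla u_t=s_t-\score q_t$ and integrate.
\end{proof}

To pass from the particles to $f_t$, we count the possible flow maps. Let $\mathcal F$ be the set of all maps $\Phi_t$ generated by admissible families. Their Lipschitz constants may be exponentially large in $\Lambda$, and the fields may oscillate arbitrarily fast in time. The next lemma shows that the metric entropy of $\mathcal F$ is still polynomial in $\Lambda$.

\begin{lemma}\label{lem: cover}
The sets $\mathcal V$ and $\mathcal F$ contain $e^{-\Lambda}$-nets with at most $\exp(\Lambda^{7d+8})$ elements, for the respective distances
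\[
\sup_\Omega|v-v'|\qquad\text{and}\qquad\sup_{|x|\le\Lambda}\big(|\Phi-\Phi'|+|\log\det\nabla\Phi-\log\det\nabla\Phi'|\big).
\]
\end{lemma}

\begin{proof}
Consider maps with at most $d+1$ components that are holomorphic and bounded by $\Lambda$ on $\{|\operatorname{Im}z|<1/(2\Lambda)\}$. Cover $\Omega$ by $C\Lambda^{3d}$ cubes of half-side $1/(8\sqrt d\Lambda)$. The concentric polydiscs of twice that radius lie in the tube, so the Taylor series converge geometrically on the cubes. To determine a map on one cube within $\kappa=e^{-\Lambda^4}$, it is enough to give $C\Lambda^{4d}$ rescaled coefficients to $C\Lambda^4$ digits. These maps therefore split into $\exp(C\Lambda^{7d+4})$ classes, each of diameter at most $\kappa$ in the supremum norm on $\Omega$. This proves the claim for $\mathcal V$.

Given $\Phi\in\mathcal F$, extend its field by zero to $[0,T]$, and cut $[0,T]$ into $N=\lceil4\Lambda^3\rceil$ equal intervals. Then $\Phi=\phi_N\circ\dots\circ\phi_1$. Each interval has length at most $1/(4\Lambda^2)$. During one interval, a complex trajectory started in $\{|\operatorname{Im}z|<1/(2\Lambda)\}$ moves by at most $1/(4\Lambda)$, and $|\nabla\cdot g_t|\le4d\Lambda^2$ along it. By Liouville's formula, $\phi_j-\mathrm{id}$ and $\lambda_j=\log\det\nabla\phi_j$ are holomorphic on this smaller tube, and bounded there by $1/(4\Lambda)$ and $d$ respectively. On $\R^d$, Cauchy's estimate shows that $\phi_j$ is $\frac32$-Lipschitz and $\lambda_j$ is $2d\Lambda$-Lipschitz.

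Classify $\Phi$ by the classes of its $N$ pairs $(\phi_j-\mathrm{id},\lambda_j)$. There are at most $\exp(C\Lambda^{7d+7})$ possibilities. Trajectories from $\{|x|\le\Lambda\}$ stay in $\Omega$. For two maps in the same class, induction shows that the positions after $j$ steps differ by at most $2^j\kappa$. Their logarithmic Jacobians then differ by at most $N(2d\Lambda2^N+1)\kappa$. The total is less than $e^{-\Lambda}$. Choose one map from each nonempty class.
\end{proof}

From now on we fix a deterministic $1$-Lipschitz observable $\psi:\R^d\to[-1,1]$; no constant depends on it. Let $\mathcal H_t$ consist of $\psi$ and of the functions $|v|^2/\Lambda^2$ and $|v-\nabla u_t|^2/(4\Lambda^2)$ with $v\in\mathcal V$. All of them are bounded by $1$ and are $C\Lambda$-Lipschitz.

\begin{theorem}[Generalization for adaptively moved particles]\label{thm: generalization}
There is an event of probability at least $1-1/(2n)$, depending only on the initial particles, on which $\max_i|X^i_0|\le r$ and the following holds. For every admissible family, every $t$ in its domain and every $\xi\in\mathcal H_t$, the quantity $D_t=K_t+\nu$ is positive and satisfies
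\begin{gather}
H(f_t,q_t)^2\le D_t,\qquad \E^n_t\varphi_*\le D_t,\qquad |\E^n_t\xi-\E_{q_t}\xi|\le2\sqrt{D_t},\label{eq: gen1}\\
L(s_t,q_t)\le2L^n_t(s_t,q_t)+8\Lambda^2D_t,\label{eq: gen2}\\
2D_t+\int_0^tL^n_\tau(s_\tau,q_\tau)\d\tau\le\Reg_t+4\nu.\label{eq: gen3}
\end{gather}
\end{theorem}

\begin{proof}
Consider triples $(\Phi,t,\varphi)$, where $\Phi\in\mathcal F$, $t\in[0,T]$, and $\varphi$ is either $\varphi_*$ or $\beta\xi$ with $|\beta|\le1$ and $\xi\in\mathcal H_t$. Put
\[
\ell(x)=\log f_0(x)-\log\det\nabla\Phi(x)-\log q_t(\Phi(x)),\qquad K=\frac1n\sum_i\ell(X^i_0).
\]
When $\Phi=\Phi_t$ we have $K=K_t$. A change of variables gives
\begin{equation}\label{eq: moments}
\E_{f_0}e^{-\ell}=1,\qquad \E_{f_0}e^{-\ell/2}=1-\tfrac12H(\Phi_\#f_0,q_t)^2,\qquad \E_{f_0}e^{\varphi\circ\Phi-\ell}=\E_{q_t}e^\varphi .
\end{equation}
For a fixed triple, independence and Markov's inequality show that each of the bounds
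\begin{equation}\label{eq: two bounds}
H(\Phi_\#f_0,q_t)^2\le K+\frac\nu4,\qquad
\frac1n\sum_i\varphi(\Phi(X^i_0))\le K+\log\E_{q_t}e^\varphi+\frac\nu4
\end{equation}
fails with probability at most $e^{-n\nu/8}$.

Take $\Phi$ and $v$ in the nets of Lemma \ref{lem: cover}, and $t$ and $\beta$ in grids of mesh $e^{-\Lambda}$. This gives at most $\exp(3\Lambda^{7d+8})$ triples, while $n\nu=\Lambda^{7d+9}$. By a union bound and Lemma \ref{lem: reference}(a), with probability at least $1-1/(2n)$ the bounds \eqref{eq: two bounds} hold for all these triples and $\max_i|X_0^i|\le r$.

Now replace an arbitrary triple by a nearest one in the net. By Lemma \ref{lem: reference}(c), the functions $\ell$ and $\varphi\circ\Phi$ on $\{|x|\le\Lambda\}$, and the functions $\varphi$ and $\log q_t$ on $\Omega$, change by at most $\Lambda^Ce^{-\Lambda}\le1/n$. The remaining regions contribute little. By \eqref{eq: moments} and Cauchy--Schwarz,
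\[
\int_{|x|>\Lambda}e^{-\ell/2}f_0\le\Big(\int_{|x|>\Lambda}f_0\Big)^{1/2}\le\frac1n .
\]
Since $-1\le\varphi\le1+\varphi_*$, we also have $\E_{q_t}e^\varphi\ge1/e$ and, by Lemma \ref{lem: reference}(d), $\int_{\Omega^c}e^\varphi q_t\le e/n$. Thus every term of \eqref{eq: two bounds} changes by at most $C/n$. So \eqref{eq: two bounds} holds for all triples, with $\nu/2$ in place of $\nu/4$.

Take $\Phi=\Phi_t$. The first bound gives $D_t\ge H(f_t,q_t)^2+\nu/2>0$. We use the second with three choices of $\varphi$.
\begin{itemize}
\item For $\varphi=\varphi_*$, Lemma \ref{lem: reference}(d) gives $\log\E_{q_t}e^{\varphi_*}\le1/n$, and hence $\E^n_t\varphi_*\le D_t$.
\item For $\varphi=\pm\beta\xi$ with $0<\beta\le1$, Hoeffding's lemma gives $|\E^n_t\xi-\E_{q_t}\xi|\le D_t/\beta+\beta/2$. If $D_t\le1$, take $\beta=\sqrt{D_t}$. Otherwise the last bound in \eqref{eq: gen1} is trivial.
\item For $\varphi=-\xi$ with $\xi=|g_t-\nabla u_t|^2/(4\Lambda^2)$, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\E_{q_t}\xi\le2\E^n_t\xi+2D_t$. This is \eqref{eq: gen2}.
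\end{itemize}
Finally, \eqref{eq: gen3} follows from \eqref{eq: identity} and $K_0\le1/n\le\nu$.
\end{proof}

Let $\operatorname{F}^n_t=\E^n_t|s_t-\score\pi|^2$ be the computable estimate of the Fisher information proposed in \cite{ISH}. We say that the dynamics are \emph{$\delta$-accurate} if
\begin{gather}
\sup_{t\le T}\Big|\sqrt{\KL{f_t}{\pi}}-\sqrt{\KL{\rho_t}{\pi}}\Big|\le\delta,\label{eq: acc1}\\
\int_0^T\Big|\ddt\KL{f_t}{\pi}+\F{\rho_t}{\pi}\Big|\d t\le\delta,\qquad
\int_0^T\big|\operatorname{F}^n_t-\F{\rho_t}{\pi}\big|\d t\le\delta,\label{eq: acc2}\\
\sup_{t\le T}H(f_t,\rho_t)\le\delta,\qquad
\sup_{t\le T}|\E^n_t\psi-\E_{\rho_t}\psi|\le\delta,\qquad
\int_0^TL(s_t,\rho_t)\d t\le\delta^2.\label{eq: acc3}
\end{gather}

\begin{theorem}[Small regret gives the sharp entropy dissipation]\label{thm: small regret}
On the event of Theorem \ref{thm: generalization}, let $(g_t)$ be admissible on $[0,T]$. If $\gamma\ge\sqrt\nu$ and $\Reg_t\le\gamma^2$ for all $t\le T$, then the dynamics are $\Lambda^4\gamma$-accurate.
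\end{theorem}

\begin{proof}
By \eqref{eq: gen3}, both $2D_t$ and $\int_0^TL^n_t(s_t,q_t)\d t$ are at most $5\gamma^2$. Lemma \ref{lem: reference}(b) gives $H(\rho_t,q_t)^2\le2/n$. So \eqref{eq: gen1} yields
\begin{equation}\label{eq: close}
H(f_t,\rho_t)\le3\gamma,\qquad |\E^n_t\xi-\E_{\rho_t}\xi|\le4\gamma\quad\text{for }\xi\in\mathcal H_t .
\end{equation}
Since $\rho_t\le2q_t+2(\sqrt{\rho_t}-\sqrt{q_t})^2$ and $|s_t-\score q_t|\le2\Lambda$,
\[
L(s_t,\rho_t)\le4L(s_t,q_t)+32\Lambda^2/n+2\F{\rho_t}{q_t}.
\]
With \eqref{eq: gen2} and Lemma \ref{lem: reference}(b), this gives
\begin{equation}\label{eq: score error}
\int_0^TL(s_t,\rho_t)\d t\le CT\Lambda^2\gamma^2\le\Lambda^3\gamma^2,
\end{equation}
and \eqref{eq: acc3} is proved.

\emph{Relative entropy.} Along the flow,
\begin{equation}\label{eq: along}
\log\frac{f_t}{\pi}(\Phi_t(x))=\log\frac{f_0}{\pi}(x)+\int_0^t\A_\pi g_\tau(\Phi_\tau(x))\d\tau\le C(|x|^2+\Lambda^4),
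\end{equation}
because $|\A_\pi g_\tau(y)|\le C\Lambda(\Lambda+|y|)$ and $|\Phi_\tau(x)|\le|x|+\Lambda^2$. By Lemma \ref{lem: reference}(a),
\[
\E_{f_t}\big(\log(f_t/\pi)-\Lambda^5\big)_+\le C\int_{|x|>r}|x|^2f_0\le Cn^{-3}.
\]
The same bound holds with $\rho_t$ in place of $f_t$. Indeed it holds at $t=0$, the function $y\mapsto y(\log y-\Lambda^5)_+$ is convex, and Jensen's inequality applies to $P_t$.

Let $\Psi(z)=\operatorname{sgn}(z-1)\sqrt{z^2\log z^2-z^2+1}$ for $z\ge0$. Then $\sqrt{\KL{f}{\pi}}=\|\Psi(\sqrt{f/\pi})\|_{L^2(\pi)}$. The derivative $\Psi'(z)=2z\log z/\Psi(z)$ tends to $0$ at $0$ and to $\sqrt2$ at $1$, and it is asymptotic to $\sqrt{2\log z}$ at infinity. Hence $\Psi'(z)^2\le C(1+\log_+z^2)$. The triangle inequality in $L^2(\pi)$ gives
\begin{align*}
\Big|\sqrt{\KL{f_t}{\pi}}-\sqrt{\KL{\rho_t}{\pi}}\Big|^2
&\le C\int(\sqrt{f_t}-\sqrt{\rho_t})^2\Big(1+\log_+\frac{\max(f_t,\rho_t)}{\pi}\Big)\\
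&\le C\Lambda^5H(f_t,\rho_t)^2+Cn^{-3}.
\end{align*}
For the part of the logarithm above $\Lambda^5$, we used $(\sqrt{f_t}-\sqrt{\rho_t})^2\le\max(f_t,\rho_t)$ and the two tail bounds. With \eqref{eq: close}, this proves \eqref{eq: acc1}.

\emph{Dissipation.} Integrating the identity in \eqref{eq: along} against $f_0$ shows that $\ddt\KL{f_t}{\pi}=\E_{f_t}\A_\pi g_t$ for almost every $t$. The second moments of $f_t$ and $\rho_t$ are at most $C\Lambda^4$. Therefore
\[
|\E_{f_t}\A_\pi g_t-\E_{\rho_t}\A_\pi g_t|\le H(f_t,\rho_t)\Big(2\int|\A_\pi g_t|^2(f_t+\rho_t)\Big)^{1/2}\le C\Lambda^3\gamma .
\]
Also $|\operatorname{F}^n_t-\E_{\rho_t}|g_t|^2|\le4\Lambda^2\gamma$ by \eqref{eq: close}. Since $g_t-\score(\rho_t/\pi)=s_t-\score\rho_t$, formula \eqref{eq: parts} and Cauchy--Schwarz give
\begin{align*}
\big|\E_{\rho_t}\A_\pi g_t+\F{\rho_t}{\pi}\big|&\le\sqrt{L(s_t,\rho_t)}\,\sqrt{\F{\rho_t}{\pi}},\\
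\big|\E_{\rho_t}|g_t|^2-\F{\rho_t}{\pi}\big|&\le\sqrt{L(s_t,\rho_t)}\,\Big(\Lambda+\sqrt{\F{\rho_t}{\pi}}\Big).
\end{align*}
Integrate in time and use \eqref{eq: de Bruijn} and \eqref{eq: score error}. Both integrals in \eqref{eq: acc2} are at most $CT\Lambda^3\gamma\le\Lambda^4\gamma$.
\end{proof}

\subsection{Bounding the regret}
We now return to the network. First we find slowly varying outer weights that represent the truncated field $G_t=\chi(\cdot/R)\nabla u_t$. Set $M=T^{9d+12}$.

\begin{lemma}\label{lem: comparator}
If $m\ge n^\eps$, then with probability at least $1-1/(2n)$ over $W_0$ there is a $C^1$ curve of outer weights $a^*_t$ such that, for all $t\le T$,
\[
|a^*_t|+|\dot a^*_t|\le M,\qquad \|g^{(a^*_t,W_0)}-G_t\|_{C^1(\Omega)}\le1/n .
\]
\end{lemma}

\begin{proof}
Let $G$ be $G_t$ or $\partial_tG_t$. It is supported in $\{|x|\le2R\}$, and $\|G\|_{C^k}\le C_kT^6$ by Lemma \ref{lem: reference}(c). We construct weights from $G$ by a linear rule that does not depend on $t$, so that $\partial_tG_t$ produces $\dot a^*_t$.

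\emph{Integral representation.} A bounded nonconstant function is not a polynomial, so the Fourier transform of $\sigma$ is not supported at the origin. Hence there is $\zeta\in C_c^\infty(\R\setminus\{0\})$ with $\int\sigma(y)\big(\int e^{-i\omega y}\zeta(\omega)\d\omega\big)\d y=1$. Write $G(x)=\int\hat G(w)e^{iw\cdot x}\d w$ and define
\[
A(w,b)=\operatorname{Re}\int_\R\hat G(\omega w)\,e^{-i\omega b}\,|\omega|^d\zeta(\omega)\d\omega .
\]
For all $j$ and $l$ we have $|\nabla^l\hat G(w)|\le C_{j,l}T^6R^{d+l}(1+|w|)^{-j}$. Integration by parts in $\omega$ then gives
\begin{equation}\label{eq: decay}
|A(w,b)|\le C_jT^6R^d(1+|w|)^{-j}(1+|b|/R)^{-j}\qquad\text{for all }j .
\end{equation}
Substitute $y=w\cdot x+b$, and use $|\omega|^d\int\hat G(\omega w)e^{i\omega w\cdot x}\d w=G(x)$. This yields
\[
G(x)=\iint A(w,b)\,\sigma(w\cdot x+b)\d w\d b .
\]
Outside $Q$ we have $|w|\ge T^5$ or $|b|/R\ge T$. By \eqref{eq: decay} with $j$ large, restricting the integral to $Q$ changes it by at most $n^{-2}$ in $C^1(\R^d)$. Also $|Q|\sup|A|\le CT^{9d+11}$.

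\emph{Quadrature.} Let $\mathbf p$ be the vector of tensor Legendre polynomials on $Q$ of degree at most $\Lambda^4$ in each variable, orthonormal for the uniform probability measure. It has $N\le C\Lambda^{4d+4}$ entries, and the square of each is bounded by $C\Lambda^{4d+4}$. Let $\mathbf p_k$ be its value at the initial pair $(w_k,b_k)$, and let $\Gamma=\frac1m\sum_k\mathbf p_k\mathbf p_k^\top$. By Hoeffding's inequality, all entries of $\Gamma-I$ are at most $1/(2N)$ in absolute value, except with probability
\[
2N^2\exp(-cm/\Lambda^{16d+16})\le1/(2n).
\]
In that case $\Gamma\succeq\frac12I$. For each of the $d$ components of $A$, put
\[
\mathbf c=\int_QA\,\mathbf p\d w\d b,\qquad a^*_k=m^{-1/2}\,\mathbf p_k^\top\Gamma^{-1}\mathbf c .
\]
Then $m^{-1/2}\sum_ka^*_k\mathbf p_k=\mathbf c$, so these weights integrate the polynomials exactly against $A\mathbf 1_Q$. By Bessel's inequality, $\sum_k|a^*_k|^2=\mathbf c^\top\Gamma^{-1}\mathbf c\le2(|Q|\sup|A|)^2$. Thus $|a^*|\le CT^{9d+11}\le M/2$.

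For $x\in\Omega$ and $(w,b)\in Q$ we have $|w\cdot x+b|\le\Lambda^3$. The functions $\sigma$ and $\sigma'$ are bounded and holomorphic in the Bernstein ellipse of $[-\Lambda^3,\Lambda^3]$ with parameter $1+c\Lambda^{-3}$. Their Chebyshev expansions, truncated at degree $\lfloor\Lambda^4\rfloor-1$, therefore have error at most $C\Lambda^3e^{-c\Lambda}$. So $\sigma(w\cdot x+b)$ and its $x$-gradient $w\,\sigma'(w\cdot x+b)$ are, as functions on $Q$, within $\Lambda^Ce^{-c\Lambda}$ of polynomials that are integrated exactly. Both $m^{-1/2}\sum_k|a^*_k|$ and $\int_Q|A|$ are at most $M$. The quadrature error in $C^1(\Omega)$ is thus at most $n^{-2}$.
\end{proof}

\begin{theorem}[Gradient descent has small regret]\label{thm: training}
Assume \eqref{eq: hyper}. On the events of Theorem \ref{thm: generalization} and Lemma \ref{lem: comparator}, the solution of \eqref{eq: SBTM} exists on $[0,T]$, the family $g_t=g^{\Theta_t}$ is admissible, and $\Reg_t\le\Lambda^2/\eta$ for all $t\le T$.
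\end{theorem}

\begin{remark}
The loss $J_t$ is unbounded below over smooth fields, and \eqref{eq: SBTM} has no weight penalty. Yet the weights stay bounded. They could only grow large by achieving a very negative regret, and \eqref{eq: gen3} rules this out.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm: training}]
Let $S=T^2M=\Lambda/T$. Let $\mathcal R$ be the compact convex set of states with $|a|\le3S$, $|W-W_0|\le2$ and all particles in $\Omega$. On $\mathcal R$ we have $|w_k|\le CT^5$ and $m^{-1/2}\sum_k|a_k|\le3S$. By (A2), $g^\Theta$ is then holomorphic and bounded by $\Lambda$ on $\{|\operatorname{Im}z|<3/\Lambda\}$. In particular $g^\Theta\in\mathcal V$. On $\Omega$, both $|x|$ and $|s^\Theta|$ are at most $C\Lambda^2$. Differentiating the network gives, on $\mathcal R$,
\begin{gather}
|\nabla_aJ_t|\le\Lambda^3,\qquad |\nabla_WJ_t|\le C\Lambda^4|a|/\sqrt m\le\Lambda^5/\sqrt m,\label{eq: gradients}\\
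\|g^\Theta-g^{\Theta'}\|_{C^1(\Omega)}\le\Lambda|a-a'|+\Lambda^4|W-W'|/\sqrt m .\label{eq: lipschitz}
\end{gather}

Let $t_*$ be the supremum of the times in $[0,T]$ up to which the solution exists and
\begin{equation}\label{eq: bootstrap}
|a_t-a^*_t|\le S,\qquad |W_t-W_0|\le1 .
\end{equation}
Before $t_*$ the field is admissible and $|X^i_t|\le r+T\Lambda$, so the state stays in $\mathcal R$. The solution therefore extends past $t_*$. We show that both inequalities in \eqref{eq: bootstrap} are strict on $[0,t_*]$, which forces $t_*=T$.

\emph{Hidden weights.} By \eqref{eq: gradients} and \eqref{eq: hyper},
\[
|W_t-W_0|\le\frac{\Lambda^6\eta'}{\sqrt m}\le\Lambda^6\sqrt{\eta'/n}\le\Lambda^6n^{-\eps/2}<1 .
\]

\emph{Loss of the comparator.} Let $s^*_t=s^{(a^*_t,W_t)}$, which uses the current hidden weights. By \eqref{eq: lipschitz}, the last display and Lemma \ref{lem: comparator},
\[
s^*_t-\score q_t=e_0+e_1,\qquad e_0=G_t-\nabla u_t,\qquad \|e_1\|_{C^1(\Omega)}\le\frac1n+\frac{\Lambda^{10}\eta'}m\le\frac{2\Lambda^{10}}n .
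\]
The field $e_0$ vanishes on $\{|x|\le R\}$ and has $C^1$ norm at most $CT$. Since $|\score q_t|\le C(T+|x|)$,
\[
|e_0|^2+2\A_{q_t}e_0\le CT|x|\,\mathbf 1_{\{|x|\ge R\}}\le\varphi_*/T .
\]
Adding $e_1$ changes the left side by at most $C\Lambda^{12}/n$ on $\Omega$. So \eqref{eq: expand} and \eqref{eq: gen1} give
\begin{equation}\label{eq: comparator loss}
J_t(s^*_t)-J_t(\score q_t)\le\frac{D_t}T+\frac1\eta .
\end{equation}

\emph{Outer weights.} For fixed $W$ and fixed particles, the loss is convex in $a$. Hence
\begin{equation}\label{eq: convexity}
\ddt\frac{|a_t-a^*_t|^2}{2\eta}=-(a_t-a^*_t)\cdot\Big(\nabla_aJ_t(s^{\Theta_t})+\frac{\dot a^*_t}\eta\Big)\le J_t(s^*_t)-J_t(s^{\Theta_t})+\frac{SM}\eta .
\end{equation}
Define
\[
\mathcal E_t=\Reg_t+4\nu+\frac{|a_t-a^*_t|^2}{2\eta}.
\]
By \eqref{eq: gen3}, $\mathcal E_t\ge2D_t+|a_t-a^*_t|^2/(2\eta)$. Since $\nu\le1/\eta$, we also have $\mathcal E_0\le M^2/\eta$. Adding \eqref{eq: comparator loss} and \eqref{eq: convexity} gives
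\begin{equation}\label{eq: gronwall}
\dot{\mathcal E}_t\le\frac{\mathcal E_t}{2T}+\frac{2SM}\eta .
\end{equation}
By Gr\"onwall's inequality,
\[
\mathcal E_t\le\frac{\sqrt e\,(M^2+2TSM)}\eta\le\frac{5S^2}{T\eta}.
\]
Thus $|a_t-a^*_t|^2\le10S^2/T<S^2$, and $t_*=T$. Finally, $\Reg_t\le\mathcal E_t\le\Lambda^2/\eta$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}[Convergence of SBTM at the sharp rate]\label{thm: main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\eps\in(0,\frac12)$. There is $n_0$ such that the following holds for all $n\ge n_0$. Run \eqref{eq: SBTM} with the initialization of Section \ref{sec: algorithm}, the horizon $T$ of \eqref{eq: scales}, and any $\eta,\eta',m$ satisfying \eqref{eq: hyper}. Then, with probability at least $1-1/n$, the solution exists on $[0,T]$ and satisfies \eqref{eq: acc1}--\eqref{eq: acc3} with
\[
\delta=\sqrt{n^\eps/\eta}.
\]
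If in addition $\KL{\cdot}{\pi}\le\alpha\F{\cdot}{\pi}$ and $\eta=n^{1-\eps}$, then on the same event
\begin{equation}\label{eq: main}
\sqrt{\KL{f_t}{\pi}}\le e^{-t/(2\alpha)}\sqrt{\KL{f_0}{\pi}}+n^{-1/2+\eps}\qquad\text{for all }t\le T .
\end{equation}
In particular, $\KL{f_t}{\pi}\le2n^{-1+2\eps}$ for all $t$ in the nonempty interval $[\alpha\log n,T]$.
\end{theorem}

\begin{remark}
The rate in $t$ cannot be improved. For $\pi=\N(0,I)$ and $f_0=\N(\mu,I)$ we have $\alpha=\frac12$ and $\KL{\rho_t}{\pi}=e^{-t/\alpha}\KL{f_0}{\pi}$, and the bound \eqref{eq: acc1} is two-sided. Note also that \eqref{eq: acc2} places the dissipation rate $-\ddt\KL{f_t}{\pi}$ within $2\delta$ of the computable quantity $\operatorname{F}^n_t$ in $L^1(0,T)$. This agreement was observed numerically in \cite{ISH}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm: main}]
The two events in Theorem \ref{thm: training} hold together with probability at least $1-1/n$. On their intersection, Theorem \ref{thm: small regret} applies with $\gamma=\Lambda/\sqrt\eta\ge\sqrt\nu$, and $\Lambda^4\gamma\le\sqrt{n^\eps/\eta}$. Under the log-Sobolev inequality, \eqref{eq: de Bruijn} gives $\KL{\rho_t}{\pi}\le e^{-t/\alpha}\KL{f_0}{\pi}$, so \eqref{eq: acc1} implies \eqref{eq: main}. For $t\ge\alpha\log n$, the first term on the right of \eqref{eq: main} is at most $Cn^{-1/2}$.
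\end{proof}

\subsection{Discrete dynamics}
An implementation alternates training steps and transport steps. With $t_j=j\Delta t$, consider the scheme
\begin{equation}\label{eq: Euler}
\Theta_{t_{j+1}}=\Theta_{t_j}-\Delta t\,(\eta\nabla_a,\ \eta'\nabla_W)J_{t_j}(s^{\Theta_{t_j}}),\qquad
X^i_{t_{j+1}}=X^i_{t_j}-\Delta t\,g^{\Theta_{t_{j+1}}}(X^i_{t_j}),
\end{equation}
interpolated linearly between the times $t_j$. Let $f_t$ be the image of $f_0$ under the same interpolated transport steps, and define $s_t$ so that their velocity field is $\score\pi-s_t$. Each step takes $O(nmd)$ operations and $n$ evaluations of $\score\pi$.

\begin{theorem}\label{thm: discrete}
If $\Delta t\le n^{-2}$, then Theorem \ref{thm: main} holds for the scheme \eqref{eq: Euler}.
\end{theorem}

\begin{proof}
Only Theorem \ref{thm: training} used the dynamics. Define $t_*$ by \eqref{eq: bootstrap} for the interpolated weights. By \eqref{eq: gradients} and induction on $j$, every step with $t_j\le t_*$ stays in $\mathcal R$. It moves $\Theta$ by at most $2\eta\Lambda^5\Delta t\le1/n$, and each particle by at most $\Lambda\Delta t\le1/n$. The bound on the hidden weights is unchanged.

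During such a step write $v=g^{\Theta_{t_{j+1}}}$. The velocity field is $-g_t$, where
\[
g_t=v\circ\big(\mathrm{id}-(t-t_j)v\big)^{-1}.
\]
The field $v$ is bounded by $\Lambda$ and is $\Lambda^2$-Lipschitz on the tube $\{|\operatorname{Im}y|\le2/\Lambda\}$. For $|\operatorname{Im}z|<1/\Lambda$, the map $y\mapsto z+(t-t_j)v(y)$ is therefore a contraction of that tube. Its fixed point is holomorphic in $z$, is real for real $z$, and lies within $\Lambda\Delta t$ of $z$. Hence $g_t\in\mathcal V$, and $|g_t-v|\le\Lambda^3\Delta t$ on $\{|\operatorname{Im}z|<1/\Lambda\}$. In particular \eqref{eq: comparator loss} still holds.

Cauchy's estimate and \eqref{eq: lipschitz} give $\|g_t-g^{\Theta_t}\|_{C^1(\Omega)}\le C\Lambda^4/n$. Thus $|J_t(s_t)-J_t(s^{\Theta_t})|\le C\Lambda^6/n$. Next,
\[
\nabla_{a_k}J_t(s^\Theta)=\frac2{\sqrt m}\,\E^n_t\big[s^\Theta(x)\,\sigma(w_k\cdot x+b_k)+w_k\,\sigma'(w_k\cdot x+b_k)\big].
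\]
By \eqref{eq: lipschitz}, the average on the right is $C\Lambda^4$-Lipschitz on $\mathcal R$ for the norm $|\Theta|+\max_i|X^i|$. So $|\dot a_t/\eta+\nabla_aJ_t(s^{\Theta_t})|\le C\Lambda^4/n$, which adds at most $CS\Lambda^4/n$ to the right side of \eqref{eq: convexity}.

The two new errors sum to at most $C\Lambda^6/n\le1/\eta$. Therefore \eqref{eq: gronwall} still holds, and so does the rest of the proof.
\end{proof}

\subsection{A matching lower bound}
The algorithm sees $f_0$ only through the initial particles. Any such method must make an error of order at least $1/n$, since a transport from $f_0$ to $\pi$ yields an estimator of $f_0$. The proof is Le Cam's two-point argument.

\begin{theorem}\label{thm: lower}
Fix a positive density $\pi$. Let $\Phi$ be a diffeomorphism of $\R^d$ computed by a measurable, possibly randomized, rule from $n$ iid samples of $f_0$. For at least one of the two choices $f_0=\N(\pm\mu,I)$, where $|\mu|=1/(2\sqrt n)$,
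\[
\mathbb P\Big(\KL{\Phi_\#f_0}{\pi}\ge\frac1{20n}\Big)\ge\frac14 .
\]
\end{theorem}

The threshold $n_0$ in Theorem \ref{thm: main} is uniform over $f_0=\N(\mu,I)$ with $|\mu|\le1$. So on this family the additive term in \eqref{eq: main} cannot be dropped, and its exponent is optimal up to $\eps$. The lower bound does not cover methods that also use a formula for $f_0$, such as the pretraining step in \cite{ISH}.

\begin{proof}
Call the two densities $f^\pm$, and let $\hat f=(\Phi^{-1})_\#\pi$. Relative entropy is invariant under diffeomorphisms, so
\[
\KL{\Phi_\#f^\pm}{\pi}=\KL{f^\pm}{\hat f}\ge H(f^\pm,\hat f)^2 .
\]
We have $H(f^+,f^-)^2=2(1-e^{-1/(8n)})\ge1/(5n)$. By the triangle inequality, at least one of the events $E_\pm=\{H(f^\pm,\hat f)^2\ge1/(20n)\}$ always occurs. The two laws $\mathbb P_\pm$ of the input have relative entropy $\frac12$, so by Pinsker's inequality their total variation distance is at most $\frac12$. Hence $\mathbb P_+(E_+)+\mathbb P_-(E_-)\ge\frac12$.
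\end{proof}

\section{Conclusion}\label{sec: conclusion}
Treating the score network as an online learner gives a convergence proof for SBTM that accounts for finitely many particles, finite width, a finite learning rate and time discretization. The method dissipates entropy at the rate of the exact gradient flow, down to a nearly optimal statistical error.

The result has limitations. The conditional theorem of \cite{ISH} allows any architecture, while we bound the regret only for two-layer networks. It also gives a pointwise inequality involving $\F{f_t}{\pi}$. Our dissipation estimate is integrated in time and involves $\F{\rho_t}{\pi}$ or $\operatorname{F}^n_t$; we do not control the score of $f_t$ in regions without particles. Finally, the exponent $-\frac12+\eps$ does not depend on the dimension, but $n_0$ does. The value of $n_0$ given by our proof is very large and grows at least exponentially with $d$. Guarantees that are polynomial in the dimension, and guarantees for all time, remain open.

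\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{Bach} F.~Bach, On the equivalence between kernel quadrature rules and random feature expansions, \emph{J. Mach. Learn. Res.} 18 (2017).
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{BBK} K.~Balasubramanian, S.~Banerjee and A.~Korba, Uniform-in-time propagation-of-chaos for Stein variational gradient descent, arXiv:2607.00149.
\bibitem{BBG} S.~Banerjee, K.~Balasubramanian and P.~Ghosal, Improved finite-particle convergence rates for Stein variational gradient descent, arXiv:2409.08469.
\bibitem{BV} N.~M.~Boffi and E.~Vanden-Eijnden, Probability flow solution of the Fokker--Planck equation, \emph{Mach. Learn.: Sci. Technol.} 4 (2023).
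\bibitem{CZYZ} Z.~Cheng, S.~Zhang, L.~Yu and C.~Zhang, Particle-based variational inference with generalized Wasserstein gradient flow, arXiv:2310.16516.
\bibitem{COB} L.~Chizat, E.~Oyallon and F.~Bach, On lazy training in differentiable programming, \emph{NeurIPS}, 2019.
\bibitem{CDL} A.~Cohen, M.~A.~Davenport and D.~Leviatan, On the stability and accuracy of least squares approximations, \emph{Found. Comput. Math.} 13 (2013).
\bibitem{DWLZ} H.~Dong, X.~Wang, Y.~Lin and T.~Zhang, Particle-based variational inference with preconditioned functional gradient flow, arXiv:2211.13954.
\bibitem{HBBG} Y.~He, K.~Balasubramanian, S.~Banerjee and P.~Ghosal, Finite-particle rates for regularized Stein variational gradient descent, arXiv:2602.05172.
\bibitem{Hyv} A.~Hyv\"arinen, Estimation of non-normalized statistical models by score matching, \emph{J. Mach. Learn. Res.} 6 (2005).
\bibitem{ISH} V.~Ilin, P.~Sushko and J.~Hu, Score-based deterministic density sampling, arXiv:2504.18130.
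\bibitem{KSKL} M.~Kim, S.-J.~Son, Y.~Kim and D.~Lee, A physics-informed, global-in-time neural particle method for the spatially homogeneous Landau equation, arXiv:2603.10874.
\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{LL} Q.~Li and H.~Liu, Variational neural transport for aggregation-diffusion equations, arXiv:2610.12745.
\bibitem{MRO} D.~Maoutsa, S.~Reich and M.~Opper, Interacting particle solutions of Fokker--Planck equations through gradient-log-density estimation, \emph{Entropy} 22 (2020).
\bibitem{MRWZ} Y.~Marzouk, Z.~Ren, S.~Wang and J.~Zech, Distribution learning via neural differential equations: a nonparametric statistical perspective, arXiv:2309.01043.
\bibitem{Mur} N.~Murata, An integral representation of functions using three-layered networks and their approximation bounds, \emph{Neural Networks} 9 (1996).
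\bibitem{TdH} T.~Teolis and M.~V.~de Hoop, Target-adapted Green-Bessel SVGD: uniform-in-time propagation of chaos and last-iterate consistency, arXiv:2609.08122.
\bibitem{WS} W.~H.~Wong and X.~Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, \emph{Ann. Statist.} 23 (1995).
\bibitem{Zin} M.~Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
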